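# TIGHT VC DIMENSION BOUNDS FOR PIECEWISE LINEAR NETWORKS WITH ORTHOGONAL WEIGHT MATRICES AND POLYNOMIAL DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraints on the weight matrices of a deep neural network (DNN) reduce its number of free variables, and hence the upper bounds on its VC dimension. Recent work applied this idea to bounded-rank matrices and proposed orthogonal matrices as the next case. We prove lower bounds showing how far such estimates can go. Consider networks of width $n$ and depth $L$ with square orthogonal weight matrices and any fixed non-affine continuous piecewise linear activation. Their VC dimension is $\Theta(n^2L^2\log n)$ when $L\ge3$ is polynomially bounded in $n$. When $L\to\infty$ and $\log L=o(\log n)$, it is $(\frac14+o(1))n^2L^2\log_2n$. Both statements also hold for the MaxMin activation, with $\frac3{16}$ in place of $\frac14$. The results include networks that are piecewise isometries, which can neither amplify a signal nor overwrite a unit. For these networks we extract $\Omega(\log n)$ bits per layer, while a slower parallel process recovers the used coordinates by folding.

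## 1 INTRODUCTION

Deep networks are often trained under structural constraints on their weights, and orthogonality is a common one. It stabilizes signal propagation (Pennington et al., 2017) and has been proposed as a way to improve generalization (Jia et al., 2019). Together with a norm-preserving activation such as MaxMin or the absolute value, it is a standard design for Lipschitz networks (Chernodub & Nowicki, 2016; Anil et al., 2019). We ask how much capacity the constraint removes.

The VC dimension measures capacity without assumptions on the data. For piecewise linear networks with $W$ parameters and $L$ layers, Bartlett et al. (2019) proved the upper bound $\mathcal O(WL\log W)$. They also refined the bit extraction method of Bartlett et al. (1998) to build ReLU networks with VC dimension $\Omega(WL\log(W/L))$. Shen et al. (2022) fitted order $n^2L^2\log n$ points with unconstrained ReLU networks of width $n$. Béthune et al. (2022) gave upper bounds for Lipschitz classifiers with a margin and for MaxMin networks.

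Our starting point is *VC Dimensions for Deep Neural Networks with Bounded-Rank Weight Matrices*, cited as [BR]. By counting free variables, it obtains the upper bound $\mathcal O(nrL^2\log(nrL))$ for rank $r$, and it gives the lower bound $\Omega(nr)$. Its conclusion observes that the counting method extends to matrices $M$ with $MM^T$ diagonal, but states no bound for them. We determine the best bound possible in that setting.

For ReLU there is a shortcut to the order of magnitude. A rescaled matrix is a block of an orthogonal matrix of twice the size, and a very negative bias switches off the surplus units. This loses the leading constant, and it needs an activation with a flat piece. With MaxMin or the absolute value, every layer preserves the lengths of all curves, so the surplus units stay occupied and the network soon runs out of space. To our knowledge, the order of the VC dimension was not previously known for these activations, nor the leading constant for any activation with orthogonal weights.

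**Our Contributions.** Fix a non-affine continuous piecewise linear activation with finitely many pieces, or MaxMin.

- For every fixed $C$ and $3\le L\le n^C$, we show that orthogonal networks have VC dimension $\Theta(n^2L^2\log n)$. The lower bound holds at all depths $L\ge 3$ for ReLU. For MaxMin and the absolute value it holds up to depth $2^{n^{1-\varepsilon}}$, for any fixed $\varepsilon\in(0,1)$.
- When $L\to\infty$ and $\log L=o(\log n)$, we find the constant in front of $n^2L^2\log_2n$. It is $1/4$ for each of the coordinatewise activations, whether $MM^T$ is the identity or only diagonal. It is $3/16$ for MaxMin.
- We derive the lower bounds from a theorem on orthogonal layers with only $r$ nonlinear directions, a bounded-rank version of the problem.

Section 2 sets up the models. Section 3 proves the upper bounds by adapting known methods, and Section 4 contains the main constructions. Section 5 treats generalization errors and Section 6 concludes. The remaining proofs are in the Appendix.

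## 2 PRELIMINARY

We write $y_+=\max(y,0)$, applied coordinatewise to vectors. We set $\operatorname{sgn}(y)=+1$ for $y>0$ and $-1$ otherwise. Powers of a map denote its iterates, and isometries may include translations.

**Definition 1** (VC Dimension). A class $\mathcal F$ of sign-valued functions *shatters* a finite set if it realizes every labeling of that set. The largest size of a shattered set is $VCD(\mathcal F)$.

**Definition 2** (Orthogonal Networks). The class $\mathcal F_\psi(n,L)$ consists of the functions $x\mapsto\operatorname{sgn}(W_Lh_{L-1}+b_L)$ on $\mathbb R^n$, where
$$h_0=x,\qquad h_l=\psi(W_lh_{l-1}+b_l)\quad(1\le l\le L-1).$$
Here $W_1,\dots,W_{L-1}$ are $n\times n$ orthogonal matrices, $W_L$ is a unit row vector, and the biases are arbitrary. The larger class $\mathcal F^{\rm row}_\psi(n,L)$, proposed in [BR], only requires each $W_lW_l^T$ to be diagonal.

The activation $\psi$ acts coordinatewise, with one exception. For even $n$, MaxMin replaces each of $n/2$ disjoint pairs $(y,y')$ by $(\max(y,y'),\min(y,y'))$.

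**Definition 3** (Corners). A *corner* of $\psi:\mathbb R\to\mathbb R$ is a point with distinct finite one-sided derivatives $\alpha,\beta$. We name them so that $|\alpha|\le|\beta|$. The *type* of the corner is $\kappa=1-\alpha/\beta\in(0,2]$.

Leaky ReLU has $\kappa<1$, ReLU has $\kappa=1$, and the absolute value has $\kappa=2$.

**Definition 4** (Bends and Chains). Fix $\kappa\in(0,2]$. A *bend of rank $s\ge0$* is a map
$$\Phi(x)=x+\kappa\sum_{i=1}^s\big(b_i-\langle u_i,x\rangle\big)_+u_i$$
with orthonormal *normals* $u_i$ and real *offsets* $b_i$. A *chain of length $t$* is a composition of $t$ bends and any number of isometries. For $1\le r\le n$, the class $\mathcal G_\kappa(n,r,L)$ consists of the functions $\operatorname{sgn}\circ\Lambda\circ\Gamma$. Here $\Lambda$ is a nonconstant affine function, and $\Gamma$ is a chain of length $L-1$ on $\mathbb R^n$ whose bends have rank at most $r$.

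For $\kappa=2$, a bend folds space along $s$ perpendicular hyperplanes.

**Remark 1.** We use three facts repeatedly.

1. Conjugating a bend by an isometry or a positive dilation gives a bend of the same rank. Hence the isometries of a chain can be moved to its end, and a chain can be run at any scale.
2. Chains on disjoint sets of coordinates can run in parallel, and their ranks add.
3. On a bounded set, normals can be added without changing a bend, by giving them very negative offsets.

**Lemma 1.** *If $\psi$ has a corner of type $\kappa$, then $VCD(\mathcal F_\psi(n,L))\ge VCD(\mathcal G_\kappa(n,n,L))$. For even $n$, $VCD(\mathcal F_{\rm MaxMin}(n,L))=VCD(\mathcal G_2(n,n/2,L))$.* (See Appendix A.1.)

## 3 UPPER BOUNDS OF VC DIMENSIONS FOR ORTHOGONAL NETWORKS

We follow the layer-by-layer partition of Bartlett et al. (2019) and the free-variable count of [BR]. Eliminating the dependent variables would give degrees that grow with $n$, which would spoil the leading constant. We therefore count sign patterns directly on the constraint set.

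**Lemma 2.** (Basu et al., 2005) *Let $Z\subseteq\mathbb R^a$ be defined by polynomial equations of degree at most $\Delta$ and have real dimension at most $k\ge1$. On $Z$, any $s$ polynomials of degree at most $\Delta$ realize at most*
$$\Delta(2\Delta-1)^{a-1}\sum_{j=0}^k4^j\binom sj\le(2\Delta)^a\big(4e(1+s/k)\big)^k$$
*sign vectors in $\{-,0,+\}^s$.*

**Theorem 1.** *For $L\ge2$,*
$$VCD(\mathcal F)\le P\binom L2\Big(\log_2q+\mathcal O\big(\log(L\log_2 2q)\big)\Big)$$
*with an absolute implied constant, in each of the following cases:*

1. *$\mathcal F=\mathcal F_\psi^{\rm row}(n,L)$, where $\psi$ is continuous and piecewise linear with $p\ge1$ breakpoints, $P=n(n+3)/2$ and $q=pn$.*
2. *$\mathcal F=\mathcal G_\kappa(n,r,L)$, where $P=r(2n-r+1)/2$ and $q=r$.*

*Proof.* In case 1, write each hidden weight matrix as a diagonal matrix times an orthogonal matrix. In case 2, use Remark 1 to absorb the isometries into the output and to give each bend exactly $r$ normals on the sample.

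In both cases, the parameters of a hidden layer range over a set of dimension $P$, defined by quadratic equations in at most $2P$ variables. The output has $n+1\le2P$ parameters. On one input, the affine piece used by a layer is determined by $q$ sign tests. Once the earlier tests are fixed, each test and the output are polynomials of degree at most $2L$ in the parameters.

Suppose that $m=\mu P$ points are shattered. We may assume $\mu\ge1$. Given the outcomes in earlier layers, Lemma 2 bounds the number of outcomes in layer $l$ by
$$(4L)^{2lP}\big(4e(1+\mu q/l)\big)^{lP}\le(350L^2\mu q)^{lP}.$$
Given all hidden outcomes, it bounds the number of output sign vectors by $(350L^2\mu)^{2LP}$. The product of these bounds is at least $2^m$, so
$$\mu\le\binom L2\log_2q+2L^2\log_2(350L^2\mu).$$
Since $\log_2\mu\le2\sqrt\mu$, this first gives $\mu=\mathcal O(L^4+L^2\log q)$. Substituting that estimate into the last logarithm proves the theorem. $\square$

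## 4 LOWER BOUNDS OF VC DIMENSIONS FOR ORTHOGONAL NETWORKS

As in Bartlett et al. (1998; 2019), we store real numbers in the weights and then read their digits. Section 4.1 stores a number in almost every free variable. Section 4.2 reads the digits, and Section 4.3 combines the two parts. Throughout, $\kappa\in(0,2]$ is fixed.

### 4.1 STORING NUMBERS IN THE FREE VARIABLES

We place clusters of inputs on a circle and rotate the circle once per layer. Each cluster meets the hyperplanes of just one bend, so the layers can be programmed independently.

**Lemma 3.** *Let $1\le s\le d$, $H\ge2$ and $P=s(2d-s-1)/2$. In $\mathbb R^{d+2}$ there are a unit vector $v$, an isometry $R$ preserving $\langle v,\cdot\rangle$, an open ball $B$ centered at $0$, vectors $z_1,\dots,z_P\in B\cap v^\perp$ and a number $\eta>0$ with the following property. For every $\theta\in[0,1]^P$, some bend $\Phi_\theta$ of rank $s$ with zero offsets satisfies:*

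1. *$\langle v,\Phi_\theta(z_\pi)\rangle=\eta\theta_\pi$ for $1\le\pi\le P$.*
2. *$\Phi_\theta$ is the identity on $R^j(B)$ for $0<|j|<H$.*

(See Appendix A.2.)

### 4.2 READING DIGITS IN LIMITED SPACE

**Definition 5.** Let $z$ range over an interval. A coordinate *holds* a function $f$ if its value is $cf(z)$ for a constant $c>0$. A chain *computes* $f$ if, on input $ze_1$, one of its output coordinates holds $f$.

A *$K$-zigzag* is a map $S:[0,1]\to[0,1]$ that is affine between knots $0=t_0<\dots<t_K=1$, with $S(t_j)=0$ for even $j$ and $S(t_j)=1$ for odd $j$.

By Remark 1, a chain computing $f$ can be applied to a coordinate holding $g$, with zeros in the other coordinates. It then produces a coordinate holding $f\circ g$. Iterated zigzags are a standard source of oscillation (Montúfar et al., 2014; Telgarsky, 2016), and a single step is easy to realize.

**Lemma 4.** *Every nonconstant continuous function with $K$ affine pieces on a compact interval is computed by a chain of length one on $\mathbb R^K$.* (See Appendix A.3.)

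This step leaves $K-1$ coordinates occupied by a polygonal curve. When $\kappa>1$, we can choose the knots so that the leftover curve folds exactly onto a second copy of the answer.

**Lemma 5.** *Let $1<\kappa\le2$ and $K\ge2$. There are a $K$-zigzag $S$ and a chain of length one on $\mathbb R^{K+1}$ computing $S$ with the following property. A further chain of length $K-1$, acting only on the other $K$ coordinates, makes one of them hold $S$ and the rest zero.* (See Appendix A.4.)

Two coordinates holding the same function can be merged by a rotation. However, waiting for this merge would cost $K$ layers for $\log_2K$ bits. We instead let the answer run ahead while the copies left behind merge with each other. This gives part 3 of the next lemma. Part 4 uses the uncomputation scheme of Bennett (1989).

**Lemma 6.** *Let $K\ge2$ and $t\ge0$. In each case below, a chain of length at most $t$, on at most $w$ coordinates, computes $S^N$ for some $K$-zigzag $S$.*

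1. *For any $\kappa$: $N=t$ and $w=1+t(K-1)$.*
2. *For $\kappa=1$: $N=t$ and $w=2K$.*
3. *For $\kappa>1$: $N=t$ and $w=1+(K+1)^2\lceil\log_2(2t+2)\rceil$.*
4. *For $\kappa<1$ and any integer $h\ge1$: $N\ge6^{-h}t$ and $w=K+h\lceil t^{1/h}\rceil$.*

(See Appendix A.5.)

### 4.3 LOWER BOUNDS OF VC DIMENSIONS

**Lemma 7.** *Let $L\ge3$, let $K=2^k$ with $k\ge1$, and take integers $0=T_0<\dots<T_E\le L-2$. Suppose that, for $1\le e\le E$, a chain of length at most $L-2-T_e$ on $\mathbb R^w$ computes $S_e^{N_e}$, where $S_e$ is a $K$-zigzag. If $\omega:=E(w+3kK)+2<r\le n$, then*
$$VCD(\mathcal G_\kappa(n,r,L))\ge\frac{(r-\omega)(2n-r-\omega-1)}2\;k\sum_{e=1}^E(T_e-T_{e-1})(N_e+1).$$

*Proof.* Apply Lemma 3 with $s=r-\omega$, $d=n-\omega$ and $H=L-1$. Split $\mathbb R^n$ into a *memory* of dimension $d+2$ and $E$ *readers* of dimension $w+3kK$. Each reader has $w$ working coordinates, one index coordinate and $3kK-1$ spare coordinates.

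*Digits.* Label the $K$ open intervals between the knots of $S_e$ bijectively by $\{-1,+1\}^k$. Each interval is mapped onto $(0,1)$. Taking preimages, we can therefore choose $\theta\in(0,1)$ so that $\theta,S_e(\theta),\dots,S_e^{N_e}(\theta)$ lie in any prescribed intervals.

If $\tau_e$ is the first positive knot, then $S_e(\tau_ez)=z$ on $[0,1]$. Hence
$$S_e^{N_e}(\tau_e^{N_e-j}\theta)=S_e^j(\theta)\qquad(0\le j\le N_e).\tag{1}$$
Thus rescaling selects a digit, as in the classical $\sin(\theta x)$ example (Vapnik, 1995).

Define $g_e$ on $[0,2k+1]$ as follows. For $1\le i\le k$ and each labeled interval $I$, place a triangular bump on $2i+I$ whose sign is the $i$-th entry of the label of $I$. Set $g_e=0$ elsewhere. This function has $k(2K+1)\le3kK$ pieces.

*The chain.* Choose vectors $\theta_1,\dots,\theta_{T_E}\in[0,1]^P$.

- In layer $l\le T_E$, apply $R$ and then $\Phi_{\theta_l}$ to the memory.
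- After layer $T_e$, exchange the $v$-component of the memory with the first working coordinate of reader $e$. This is an isometry.
- If reader $e$ receives $\eta z$, it computes $S_e^{N_e}(z)$ by the end of layer $L-2$. If its index coordinate equals $\iota$, a rotation then gives a coordinate proportional to $S_e^{N_e}(z)+\iota$.
- In layer $L-1$, reader $e$ applies $g_e$ to this value, using Lemma 4 and its spare coordinates.

The output is the sum of the readers' results. Every layer has rank at most $s+E(w+3kK)\le r$.

*The shattered set.* Take one input for each tuple $(e,l,\pi,j,i)$ with
$$T_{e-1}<l\le T_e,\qquad1\le\pi\le P,\qquad0\le j\le N_e,\qquad1\le i\le k.$$
Its memory part is $R^{-l}(\lambda z_\pi)$, where $\lambda=\tau_e^{N_e-j}$. The index coordinate of reader $e$ is $2i$, and all other coordinates are zero. These inputs do not depend on the vectors $\theta_l$.

In a layer $l'<l$, the rotated memory lies in $R^{l'-l}(B)$, so the bend fixes it. Its $v$-component is zero. In layer $l$ it becomes $\lambda\Phi_{\theta_l}(z_\pi)$, with $v$-component $\eta\lambda\theta_{l,\pi}$. This point is still in $B$, because bends with zero offsets do not increase norms when $|1-\kappa|\le1$.

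Setting the $v$-component to zero maps each ball $R^{j'}(B)$ into itself, since its center is in $v^\perp$. So all later memory bends also fix this input. Consequently reader $e$ receives $\eta\lambda\theta_{l,\pi}$, and every other reader receives zero.

The other readers have index zero and return zero. By (1), the output is a positive multiple of $g_e(S_e^j(\theta_{l,\pi})+2i)$. Its sign is the $i$-th entry of the label of the interval containing $S_e^j(\theta_{l,\pi})$. These signs can be prescribed independently, so the inputs are distinct and shattered. Counting the tuples gives the bound. $\square$

**Theorem 2.** *Let $L\ge3$ and $n\ge r$, and let $r\to\infty$.*

1. *If $\log L=o(\log r)$, then*
$$VCD(\mathcal G_\kappa(n,r,L))\ge(1-o(1))\frac{r(2n-r)}2\binom{L-1}2\log_2r.$$
2. *We have $VCD(\mathcal G_\kappa(n,r,L))=\Omega(nrL^2\log r)$ in each of these ranges:*
   - *$\kappa=1$ and any $L$;*
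   - *$\kappa>1$ and $\log_2L\le r^{1-\varepsilon}$, for fixed $\varepsilon\in(0,1)$;*
   - *$\kappa<1$ and $L\le r^C$, for fixed $C>0$.*

   *The implied constant may depend on $\varepsilon$ or $C$.*

*Proof.* For part 1, apply Lemma 7 with
$$E=L-2,\qquad T_e=e,\qquad k=\Big\lfloor\log_2\frac r{(L\log_2r)^2}\Big\rfloor=(1-o(1))\log_2r.$$
Lemma 6(1) allows $N_e=L-2-e$ and $w=LK$. Then $\omega\le L^2(1+3k)K+2=o(r)$ and $\sum_e(N_e+1)=\binom{L-1}2$, which gives the claim.

For part 2, take $E=1$, $T_1=\lfloor(L-1)/2\rfloor$ and $t=L-2-T_1$.

- If $\kappa=1$, use Lemma 6(2) with $k=\lfloor\frac12\log_2r\rfloor$.
- If $\kappa>1$, use Lemma 6(3) with $k=\lfloor\frac\varepsilon3\log_2r\rfloor$.
- If $\kappa<1$, use Lemma 6(4) with $k=\lfloor\frac12\log_2r\rfloor$ and $h=\lceil2C\rceil$.

In each case $\omega=o(r)$, $k=\Omega(\log r)$ and $T_1(N_1+1)=\Omega(L^2)$. Lemma 7 completes the proof. $\square$

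**Theorem 3.** *Fix a non-affine continuous piecewise linear $\psi$ with finitely many pieces. Let $\mathcal F$ be $\mathcal F_\psi(n,L)$ or $\mathcal F_\psi^{\rm row}(n,L)$, and set $\gamma=1/2$. Alternatively, let $\mathcal F=\mathcal F_{\rm MaxMin}(n,L)$ with $n$ even, and set $\gamma=3/8$. Let $n\to\infty$.*

1. *For fixed $C$ and $3\le L\le n^C$, we have $VCD(\mathcal F)=\Theta(n^2L^2\log n)$. The constants depend only on the activation and $C$.*
2. *If $L\ge3$ and $\log L=o(\log n)$, then*
$$(\gamma-o(1))\binom{L-1}2\le\frac{VCD(\mathcal F)}{n^2\log_2n}\le(\gamma+o(1))\binom L2.$$
*If also $L\to\infty$, then $VCD(\mathcal F)=(\gamma/2+o(1))n^2L^2\log_2n$.*

*Proof.* The function $\psi$ has a corner, and $\mathcal F_\psi\subseteq\mathcal F_\psi^{\rm row}$. Combine Theorem 1(1) with Lemma 1 and Theorem 2 for $r=n$. For MaxMin, combine Lemma 1 with Theorem 1(2) and Theorem 2 for $r=n/2$, where $r(2n-r)/2=3n^2/8$. $\square$

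**Remark 2.** The lower bounds for coordinatewise activations use only one corner. They therefore also hold for every piecewise polynomial activation that has a corner.

### 4.4 COMPARISON OF DIFFERENT ARCHITECTURES

Let $L\to\infty$ with $\log L=o(\log n)$, and let $\psi$ be as in Theorem 3.

| Hidden weights | Activation | $VCD/(n^2L^2\log_2n)$ |
|---|---|---|
| unconstrained | $\psi$ | at most $1/2+o(1)$ (Bartlett et al., 2019) |
| $MM^T$ diagonal | $\psi$ | $1/4+o(1)$ |
| $MM^T=I$ | $\psi$ | $1/4+o(1)$ |
| $MM^T=I$ | MaxMin | $3/16+o(1)$ |

Neither free row lengths nor the shape of $\psi$ affects the leading term. Anil et al. (2019) showed that MaxMin and the absolute value can simulate each other when the width may change. At equal width, their VC dimensions are asymptotically in the ratio $3:4$.

## 5 GENERALIZATION ERRORS FOR ORTHOGONAL NETWORKS

Let $\mathcal E_m(\mathcal F)$ be the least expected excess zero-one error, relative to the best function in $\mathcal F$, that a learner with $m$ independent samples can guarantee for every distribution. It is classical that $\mathcal E_m(\mathcal F)=\Theta(\sqrt{VCD(\mathcal F)/m})$ for $m\ge VCD(\mathcal F)\ge2$ (Anthony & Bartlett, 1999, Chapters 4 and 5). Theorem 3 therefore has the following consequence.

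**Theorem 4.** *Under the assumptions of Theorem 3(1), for $m\ge VCD(\mathcal F)$,*
$$\mathcal E_m(\mathcal F)=\Theta\Big(nL\sqrt{\log n/m}\Big).$$

**Remark 3.** Our shattered sets have very small margins, so Theorem 4 is consistent with margin bounds for Lipschitz networks. It shows that a better rate in this depth range requires an assumption beyond orthogonality.

## 6 CONCLUSION AND FUTURE WORK

For orthogonal piecewise linear networks, the free-variable count proposed in [BR] gives the correct order of the VC dimension at every polynomial depth $L\ge3$. It gives the correct leading constant at growing subpolynomial depth. We have not determined the constant at fixed depth or at depth $n^{\Theta(1)}$, and our bounds do not match at superpolynomial depth. It also remains open whether folding networks can extract $\Omega(\log n)$ bits per layer indefinitely, since our construction uses space proportional to $\log L$.

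## A APPENDIX

### A.1 PROOF OF LEMMA 1

Let the corner be at $y_0$, and let $\sigma\in\{-1,+1\}$ point to the side with derivative $\beta$. As $\epsilon\downarrow0$,
$$\phi_\epsilon(y):=\frac{\psi(y_0+\sigma\epsilon y)-\psi(y_0)}{\sigma\beta\epsilon}\longrightarrow\phi(y):=y+\kappa(-y)_+$$
uniformly on bounded sets.

Let $X$ be shattered by $\mathcal G_\kappa(n,n,L)$, and fix a labeling. Absorb the isometries into the output, and shift the output bias so that no output on $X$ is zero. Complete the normals of each bend to an orthonormal basis using Remark 1. On the data, bend $l$ then has the form
$$x\mapsto U_l\big(c_l+\phi(U_l^Tx-c_l)\big)$$
with $U_l$ orthogonal.

Put $\epsilon_l=\epsilon|\beta|^l$, and let $x_l^\epsilon$ be the states obtained when bend $l$ uses $\phi_{\epsilon_{l-1}}$ in place of $\phi$. On input $h_0=\epsilon x$, we build a network in which $h_l$ is a fixed isometry applied to $\epsilon_lx_l^\epsilon$. If this holds for $l-1$, an orthogonal matrix and a bias produce the preactivation
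$$y_0\mathbf 1+\sigma\epsilon_{l-1}(U_l^Tx^\epsilon_{l-1}-c_l).$$
Then $h_l=\psi(y_0)\mathbf 1+\sigma\beta\epsilon_{l-1}(U_l^Tx_l^\epsilon-c_l)$, which has the required form.

The output layer can thus evaluate a positive multiple of the original affine output at $x^\epsilon_{L-1}$. The states converge to the original states as $\epsilon\downarrow0$, so the signs agree for small $\epsilon$. There are finitely many labelings, so one $\epsilon$ works for all of them, and $\epsilon X$ is shattered.

MaxMin is the bend with $\kappa=2$, zero offsets and normals $(e_{2i-1}-e_{2i})/\sqrt2$. Every bend with $\kappa=2$ and rank $n/2$ is conjugate to it by an isometry. By Remark 1, the two classes realize the same labelings on each finite set. $\square$

### A.2 PROOF OF LEMMA 3

Set
$$v=\frac{e_1+\dots+e_s+e_{d+1}}{\sqrt{s+1}},\qquad a=e_1+\dots+e_s-se_{d+1}.$$
Let $R$ rotate the plane spanned by $a$ and $e_{d+2}$ through the angle $2\pi/H$ about the point $a$, leaving the perpendicular components unchanged. This plane is orthogonal to $v$. Let $B$ have radius $\rho=(1-\cos(2\pi/H))/2$. For $i\le s$ and $0<|j|<H$,
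$$\langle e_i,R^j(0)\rangle=1-\cos(2\pi j/H)\ge2\rho.\tag{2}$$

Index the $P$ test vectors by pairs $(i,j)$ with $i\le s$ and $i<j\le d$, and put
$$z_{ij}=c\Big(e_j+\frac1s\sum_{i'\le s,\ i'\ne i}e_{i'}-\delta_{ij}e_{d+1}\Big).$$
Choose the number $\delta_{ij}$ so that $z_{ij}\perp v$, and then $c>0$ so that every $z_{ij}$ lies in $B$. The $i$-th coordinate of $z_{ij}$ is zero, and its other coordinates among the first $s$ are positive.

Let $A$ be the skew-symmetric matrix with free entries $A_{ji}=-A_{ij}$ for these pairs and zeros elsewhere. The vectors $u_i=\exp(A)e_i$, for $i\le s$, are orthonormal. Define
$$G_{ij}(A)=-\kappa\langle u_i,z_{ij}\rangle\langle u_i,v\rangle.$$
Then $G(0)=0$, and the differential of $G_{ij}$ at $0$ is
$$A\mapsto-\frac{\kappa c}{\sqrt{s+1}}\Big(A_{ji}+\frac1s\sum_{i'\le s,\ i'\ne i}A_{i'i}\Big).$$
If $A\neq0$, this is nonzero at a pair maximizing $|A_{ji}|$, because the sum has only $s-1$ terms. Hence the differential of $G:\mathbb R^P\to\mathbb R^P$ is invertible.

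Using (2), choose a neighborhood of $A=0$ on which

- $\langle u_i,v\rangle>0$ for all $i\le s$;
- $\langle u_{i'},z_{ij}\rangle>0$ for all $i'\le s$ with $i'\ne i$;
- $\langle u_i,R^j(0)\rangle>\rho$ for all $i\le s$ and $0<|j|<H$.

By the inverse function theorem, its image under $G$ contains $[0,\eta]^P$ for some $\eta>0$. Given $\theta$, take $A$ in this neighborhood with $G(A)=\eta\theta$. Let $\Phi_\theta$ have normals $u_i$ and zero offsets.

Only the $i$-th normal can act on $z_{ij}$, so
$$\langle v,\Phi_\theta(z_{ij})\rangle=(G_{ij}(A))_+=\eta\theta_{ij}.$$
On $R^j(B)$ with $0<|j|<H$, all the products $\langle u_i,x\rangle$ are positive, so $\Phi_\theta(x)=x$. $\square$

### A.3 PROOF OF LEMMA 4

Let $f$ have interior knots $t_1,\dots,t_{K-1}$. Rotate $ze_1$ to $z\mathbf 1/\sqrt K$. Apply the bend with normals $e_i$ and offsets $t_i/\sqrt K$ for $i<K$. The result is
$$y(z)=K^{-1/2}\big(z+\kappa(t_1-z)_+,\ \dots,\ z+\kappa(t_{K-1}-z)_+,\ z\big).\tag{3}$$
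These coordinates and the constant $1$ form a basis of the continuous piecewise affine functions with the given knots. Thus $f(z)=\langle\nu,y(z)\rangle+\nu_0$ with $\nu\ne0$. Finish with an isometry whose first coordinate is $(\langle\nu,y\rangle+\nu_0)/\|\nu\|$. $\square$

### A.4 PROOF OF LEMMA 5

Parametrize the $K$-zigzags by the ratios
$$\mu_j=\frac{t_{j+1}-t_j}{t_j-t_{j-1}}>0\qquad(1\le j<K).$$
For $0<\epsilon<1$, rotate $(z,0)$ to $(\sqrt{1-\epsilon^2}\,z,\epsilon z)$. Apply Lemma 4 with $f=S$ to the second coordinate. One coordinate now holds $S$. Up to an isometry, the other $K$ coordinates trace the polygonal path with vertices
$$\xi_j=\big(\sqrt{1-\epsilon^2}\,t_j,\ \epsilon\Pi y(t_j)\big)\qquad(0\le j\le K).$$
Here $y$ is given by (3), and $\Pi$ is the orthogonal projection onto $\nu^\perp$.

The vector $\nu$ is linear in the slopes $\pm(t_j-t_{j-1})^{-1}$ of $S$, and $y(t_j)$ is linear in the ordered knots. So the vertices depend smoothly on $(\mu,\epsilon)$ for $|\epsilon|<1$.

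Put $a_j=\xi_{j+1}-\xi_{j-1}$. We seek $\mu$ such that
$$\kappa\,\frac{\langle a_j,\xi_j-\xi_{j-1}\rangle}{\|a_j\|^2}=1\qquad(1\le j<K).\tag{4}$$
At $\epsilon=0$ the path is straight, and the left side is $\kappa/(1+\mu_j)$. Hence $\mu_j=\kappa-1>0$ solves (4), with an invertible diagonal Jacobian in $\mu$. The implicit function theorem gives a nearby solution for every small $\epsilon>0$. By continuity, for small enough $\epsilon$ we also have
$$\langle a_j,\xi_i-\xi_j\rangle>0\qquad(i>j).\tag{5}$$
Fix such an $\epsilon$ and the corresponding $S$.

Let $\Phi_j$ be the bend with normal $u_j=a_j/\|a_j\|$ and offset $\langle u_j,\xi_j\rangle$. By (5), it fixes the path from $\xi_j$ to $\xi_K$. By (4),
$$\Phi_j(\xi_{j-1})=\xi_{j-1}+\kappa\langle u_j,\xi_j-\xi_{j-1}\rangle u_j=\xi_{j+1}.$$
It therefore maps the segment $[\xi_{j-1},\xi_j]$ affinely onto $[\xi_{j+1},\xi_j]$.

Apply $\Phi_1,\dots,\Phi_{K-1}$ in order. Just before $\Phi_j$, the whole image lies on the path from $\xi_{j-1}$ to $\xi_K$. At the end, every original segment has been mapped affinely onto the last one, and vertices with indices of equal parity coincide. An isometry now sends the state to $(\|\xi_K-\xi_{K-1}\|\,S(z),0,\dots,0)$. $\square$

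### A.5 PROOF OF LEMMA 6

For $t=0$, the identity computes $S^0$. Assume $t\ge1$.

**Part 1.** Apply Lemma 4 repeatedly, with $K-1$ fresh zero coordinates each time.

**Part 2.** When $\kappa=1$, a normal $e_i$ whose offset $b$ lies above the data sets that coordinate to $b$. A translation then makes it zero. Alternate between two blocks of $K-1$ coordinates, using one for Lemma 4 while erasing the other.

**Part 3.** Use the zigzag of Lemma 5. A rotation sends $(cf,c'f)$ to $(\sqrt{c^2+c'^2}\,f,0)$, and we call this a *merge*. Lemma 5 followed by a merge gives a *slow step*. It takes $K$ layers on $K+1$ coordinates, replaces a coordinate holding $S^j$ by one holding $S^{j+1}$, and returns the other coordinates to zero.

We keep a *front* coordinate that holds $S^j$ after layer $j$. For each $j\ge1$, a *job* $j$ receives $K+1$ zero coordinates and follows the schedule below. The schedule is that of a binary counter: $2^i$ denotes the largest power of two dividing $j$.

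1. In layer $j$, the first chain of Lemma 5 advances the front, using $K$ of the job's coordinates.
2. In the next $K-1$ layers, the job runs the second chain of Lemma 5. It then has one coordinate holding $S^j$ and zeros elsewhere.
3. The job waits until the end of layer $j+K2^i$.
4. It performs $2^i$ slow steps. At the end of layer $j+K2^{i+1}$ it holds $S^{j'}$, where $j'=j+2^i$.
5. It merges into job $j'$ and releases all its coordinates, which are now zero.

We check that job $j'$ holds $S^{j'}$ at the time of this merge. It has completed step 2, since
$$j'+K-1\le j+K2^{i+1}.$$
It has not begun step 4, since $2^{i+1}$ divides $j'$ and it therefore waits at least until the end of layer $j'+K2^{i+1}$. A merge changes only a positive scale factor, which later bends accommodate by Remark 1.

Within each layer, these operations use disjoint coordinates and so form a single bend. Stop the whole schedule after layer $t$.

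For a fixed $i$, the jobs active in layer $l$ have indices in $[l-K2^{i+1},l]$, and these indices are spaced $2^{i+1}$ apart. So at most $K+1$ of them are active. Since $0\le i\le\log_2t$, at most $1+(K+1)^2(1+\log_2t)$ coordinates are in use at any time. This is at most $w$.

**Part 4.** Put $a=1-\kappa\in(0,1)$. Every bend is now bijective. On bounded data, two further operations take one layer each.

- Any chosen coordinates can be multiplied by $a$. Use offsets above the data, followed by a translation.
- For any bend $\Phi$, the map $a\Phi^{-1}$ can be applied. Along a normal of $\Phi$, in a coordinate centered at its offset, this map is $y\mapsto y-\kappa y_+$ up to translation. That is a bend with the opposite normal. The remaining directions are multiplied by $a$.

By conjugating with dilations, it follows that if $\Gamma$ is a chain of length $\ell$, then $a^\ell\Gamma^{-1}$ agrees with a chain of length $\ell$ on any given bounded set.

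Suppose that $\Gamma$ has length $\ell\ge1$, acts on $d$ coordinates, and computes $f:[0,1]\to[0,1]$. Run $\Gamma$, and let $y$ be the coordinate holding $f$. With one new zero coordinate, rotate $(y,0)$ to $(ay,\sqrt{1-a^2}\,y)$. Multiply the other $d-1$ coordinates by $a$. The original coordinates now equal $a\Gamma(ze_1)$, and the rescaled inverse chain returns them to $a^{\ell+1}ze_1$.

After these $2\ell+1$ layers, one coordinate holds $z$, one holds $f$, and the rest are zero. Repeat this $M$ times, setting aside the old argument each time. The result computes $f^M$ on $d+M$ coordinates, with length at most $3M\ell$.

Start from Lemma 4 and apply this transformation $h$ times. We compute $S^{M^h}$ on $K+hM$ coordinates, with length at most $(3M)^h$. If $t\ge3^h$, take $M=\lfloor t^{1/h}/3\rfloor\ge t^{1/h}/6$. If $1\le t<3^h$, Lemma 4 alone gives $N=1\ge6^{-h}t$. $\square$
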